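# Efficiently Computing Team-Minmax Equilibria Against Many Random Adversaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Multi-Adversarial Team Game (MATG), teammates who randomise independently face several adversaries who do not interact. Maddila, Sabbadin and Vinyals gave an FPTAS for finding some Nash equilibrium of such a game. Finding the one the team prefers, the Team-Minmax Equilibrium (TME), is NP-hard already for two teammates. We show that a large number of adversaries makes this problem tractable on average. Let the payoffs be independent Gaussians, let $d$ be the dimension of the team's strategy space, and let there be $m\ge C_0d\log d$ adversaries, for a large constant $C_0$. For any fixed success probability, we compute the TME strategy to precision $\varepsilon$ in time $e^{O(d^2/m)}$ times a polynomial in the size of the game and $\log(1/\varepsilon)$. When $m\gg d^2/\log d$, polynomial time suffices with probability tending to one. The same algorithm gives a smoothed bound for worst-case MATGs with random action costs.

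## KEYWORDS

Multi-Adversarial Team Games; Team-Minmax Equilibria; Average-Case Complexity

## 1 INTRODUCTION

Multi-Adversarial Team Games (MATGs) were introduced by Maddila, Sabbadin and Vinyals [13] as an extension of the team games of von Stengel and Koller [23]. Each adversary's payoff depends on its own action and on those of the team, and the team pays the total. The MATG-GDM algorithm of [13], which builds on [2], finds an $\varepsilon$-Nash equilibrium (NE) in time polynomial in the game and $1/\varepsilon$. It gives no control over which equilibrium is found. The best one for the team is the Team-Minmax Equilibrium (TME), whose value is NP-hard to approximate to inverse-polynomial precision [8, 11].

The experiments of [13] contain an unexpected observation: on random games, MATG-GDM needs *fewer* iterations when there are more adversaries. The authors tentatively attribute this to a larger effective step size. We investigate whether the number of adversaries also affects the difficulty of the problem itself: *Do many independent adversaries make the team's optimal equilibrium efficiently computable, and how many suffice?*

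Coarse approximation is easy in this regime, because the uniform profile becomes nearly optimal. The task is to find the optimum itself. The team's loss has a kink wherever an adversary changes its best response, and it is generally nonconvex between kinks, however many adversaries there are.

**Related work.** Known TME algorithms give additive approximations in time exponential in $1/\varepsilon^2$ [5], require the opponent to have few actions [11], or use global optimisation without a polynomial guarantee [25]. For $n$ teammates and $m$ adversaries with $k$ actions each, real algebraic geometry [6] gives high precision at cost $(nmk)^{O(d)}$. We know of no better average-case bound. Work on random games concerns finding some NE [4, 9] or counting equilibria [14]. For smooth random losses, many samples can remove spurious local minima [15]. For nonsmooth losses, a benign population landscape need not carry over to the sample [24].

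We borrow several ideas. Our local search is a prox-linear method [10], and bounding a search by packings of near-optimal sets follows [17]. Our sensitivity bound is a continuous counterpart of isolation lemmas [7]. It combines statistical tilt symmetry [18] with the use of ergodic theorems for maximal inequalities in high dimension [19]. Conditioning on a critical point through the Kac–Rice formula is standard for spin glasses [20], and our normalisation of that formula is the Gaussian Steiner identity behind [22].

**Original contributions.** We make three contributions. *First*, we give a global optimisation algorithm whose cost is exponential only in the product of two parameters, a curvature and a sensitivity. *Second*, we bound this product for Gaussian MATGs, which replaces the factor $(nmk)^{O(d)}$ by $e^{O(d^2/m)}$. *Finally*, we derive a smoothed bound that holds against arbitrary adversaries.

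## 2 RANDOM MULTI-ADVERSARIAL TEAM GAMES

A MATG $\Gamma$ has $n$ teammates with $a$ actions each and $m$ adversaries with $k$ actions each, where $n,a,k\ge2$. Adversary $j$ receives $U_j(\mathbf a,b_j)$, which we extend multilinearly. The mixed profiles of the two sides form products of simplices $\mathcal X$ and $\mathcal Y$. We put $d=\dim\mathcal X=n(a-1)$ and $|\Gamma|=mka^n$.

Throughout, $C$ is an absolute constant that may change from line to line, $|\cdot|$ is the Euclidean norm, and $g$ is a standard Gaussian vector. The Gaussian width of a set is $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$.

**Team-Minmax Equilibrium.** The team's loss is
$$\phi(x)=\sum_j\max_bU_j(x,b).$$
A *TME strategy* is a minimiser of $\phi$ on $\mathcal X$. It extends to an NE by [23] and [13, Theorem 7].

**Linearised loss.** The function
$$\phi_x(x')=\sum_j\max_b\big[U_j(x,b)+\langle\nabla U_j(x,b),x'-x\rangle\big]$$
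is convex and piecewise linear in $x'$, and $\phi_x(x)=\phi(x)$.

**Gaussian MATG.** In a Gaussian MATG, all entries $U_j(\mathbf a,b)$ are independent standard normals. We view them as a linear map $\mathbf U:(\mathbb R^a)^{\otimes n}\to\mathbb R^{mk}$.

For these games we use *normalised coordinates*. Write $e=\mathbf 1/\sqrt a$ and $x_i=(e+t_i)/\sqrt a$, with $t\in(e^\perp)^n\cong\mathbb R^d$, and multiply the loss by $a^{n/2}$. Then $\phi(t)=\Phi(P(t))$, where
$$P(t)=\bigotimes_i(e+t_i),\qquad \Phi(T)=h(\mathbf UT),\qquad h(Z)=\max_{y\in\mathcal Y}\langle y,Z\rangle .$$
This defines $\phi$ on all of $\mathbb R^d$. Precision $\varepsilon$ in these coordinates implies precision $\varepsilon$ in the original ones. The function $\Phi$ is convex and positively homogeneous. Its mean is $m\mu|T|$, where $\mu\ge1/\sqrt\pi$ is the expected maximum of $k$ standard normals.

**Example.** Let $A$ be the adjacency matrix of a cubic graph, and let two teammates choose vertices. One adversary receives $x_1^\top(A+I)x_2$ whatever it does. For each vertex $v$, another chooses a sign and receives $\pm(x_1(v)-x_2(v))$. Then
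$$\phi(x)=x_1^\top(A+I)x_2+\|x_1-x_2\|_1\ge x_1^\top(A+I)x_1,$$
with equality when $x_1=x_2$. By [16], $\min\phi$ is the reciprocal of the independence number. The worst-case problem is therefore NP-hard even for $n=k=2$.

## 3 AN ALGORITHM FOR TME IN MATGS

This section presents Algorithm 1 and states our main result, Theorem 3.

The algorithm searches a compact convex set $X\subset\mathbb R^d$. Let $x^*$ minimise $\phi$ on $X$, and write $\phi^*=\phi(x^*)$ and $\Delta=\phi-\phi^*$. The algorithm maintains a set of candidates, one of which should lie within distance $r$ of $x^*$. Each phase runs randomly tilted local searches, prunes the results and halves $r$.

**Algorithm 1** Perturb-Descend-Prune

1. **Input:** $X$, precision $\varepsilon$, parameters $\Lambda\le\Lambda_0$ and $\chi\ge1/\Lambda$, radius $r_0$, integer $M$.
2. Set $r\leftarrow r_0$, and let $\mathcal C$ consist of any one point of $X$.
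3. **While** $2\Lambda r^2>\varepsilon$:
   - **For** each $c\in\mathcal C$, independently $M$ times:
     - *Perturb.* Draw $g$ and put $\psi(x)=2\Lambda|x-c|^2-\theta\langle g,x-c\rangle$, where $\theta=\frac r{16}\sqrt{\Lambda/\chi}$. Set $x\leftarrow c$.
     - *Descend.* Compute $x'=\arg\min_X(\phi_x+\psi)$. If $(\phi+\psi)(x)-(\phi_x+\psi)(x')\le\Lambda r^2/64$, record $x$. Otherwise set $x\leftarrow x+\frac{\Lambda}{\Lambda_0}(x'-x)$ and repeat this step.
   - *Prune.* Keep the points recorded in this phase whose loss is within $\Lambda r^2/4$ of the least such loss. Let $\mathcal C$ be a maximal $r/4$-separated subset of them.
   - Set $r\leftarrow r/2$.
4. **Return** any point of $\mathcal C$.

In our applications $X$ is a ball or a product of simplices, so $x'$ solves a convex program of polynomial size. We describe the algorithm in exact arithmetic. All tolerances are proportional to $\Lambda r^2$ or $r$, and errors that are polynomially smaller affect only constants. Hence polynomially many bits of the payoffs and iterates suffice.

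**Assumption 1.** *For all $x,x'\in X$, $|\phi(x')-\phi_x(x')|\le\Lambda_0|x'-x|^2$.*

**Proposition 2.** *Under Assumption 1, if $\Delta(c)\le2\Lambda r^2$, a descent from $c$ solves at most $1+128(2+|g|^2)\Lambda_0/\Lambda$ convex programs.*

*Proof.* Let $s$ be the difference tested in the descent step, and let $\alpha=\Lambda/\Lambda_0$. Strong convexity gives $s\ge2\Lambda|x'-x|^2$. Each update therefore lowers $\phi+\psi$ by at least
$$\alpha s-\Lambda_0\alpha^2|x'-x|^2\ge\alpha s/2\ge\alpha\Lambda r^2/128.$$
The total decrease is at most $\Delta(c)+\theta^2|g|^2/(8\Lambda)\le(2+|g|^2)\Lambda r^2$. □

We can now state the main result.

**Theorem 3.** *There are absolute constants $C_0,C$ with the following property. Let $\Gamma$ be a Gaussian MATG with $m\ge C_0d\log d$, and let $\varepsilon\in(0,1)$ and $\delta\in[C/m,1)$. With probability at least $1-\delta$, the TME strategy $x^*$ is unique, and Algorithm 1 returns $x\in\mathcal X$ with $|x-x^*|\le\varepsilon$ and $\phi(x)\le\phi(x^*)+\varepsilon$ in time*
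$$\exp\!\Big(\frac{Cd^2}{\delta^2m}\Big)\cdot\mathrm{poly}\big(|\Gamma|,\log(1/\varepsilon)\big).$$
*The parameters of the algorithm depend only on $n,a,m,k,\varepsilon,\delta$.*

If $m\log d/d^2\to\infty$, the choice $\delta^2=d^2/(m\log m)$ gives polynomial time with probability tending to one. If $m=d^{1+\alpha}$ with $0<\alpha<1$, letting $\delta\to0$ slowly gives the factor $\exp(d^{1-\alpha+o(1)})$.

## 4 PROOF OF THE MAIN THEOREM

Section 4.1 reduces the analysis to two properties of the loss, its sensitivity and its curvature. Section 4.2 locates the optimum of a Gaussian MATG, and Section 4.3 bounds the sensitivity.

The curvature is harder to bound, because the optimum depends on the same second-order terms that we need to treat as noise. Section 4.4 bounds the cost of ignoring this dependence. Section 4.5 then derives the curvature bound from the sensitivity bound and proves the theorem.

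### 4.1 Bounding the number of candidates

**Definition 1.** *The loss has* sensitivity $\chi$ *on $X$ if*
$$\mathbb E\max_{x\in X}\big[\theta\langle g,x-x^*\rangle-\Delta(x)\big]\le\chi\theta^2\qquad\text{for all }\theta\ge0.\tag{1}$$
*It has* curvature $\Lambda$ *at precision $\varepsilon$ if*
$$\phi_x(x^*)-\phi^*\le\tfrac12\Delta(x)+\Lambda|x-x^*|^2+\varepsilon/128\qquad\text{for all }x\in X.\tag{2}$$

Restricting the maximum in (1) to $\{\Delta\le s\}$ and optimising $\theta$ gives the first inequality below. The second follows because $w(\{x,x^*\})=|x-x^*|/\sqrt{2\pi}$:
$$w(\{\Delta\le s\})\le2\sqrt{\chi s},\qquad|x-x^*|^2\le8\pi\chi\,\Delta(x).\tag{3}$$

**Proposition 4.** *Suppose that Assumption 1, (1) and (2) hold, that $\operatorname{diam}X\le r_0$, and that $\Delta\le2\Lambda r_0^2$ on $X$. Let $L$ be the number of phases, let $\beta\in(0,1)$, and take $M=\lceil4e^{4096\Lambda\chi}\log(2L/\beta)\rceil$. With probability at least $1-\beta$, Algorithm 1 returns a point with $\Delta\le\varepsilon$ after solving at most*
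$$e^{C\Lambda\chi}\,\mathrm{poly}\big(d,L,\Lambda_0/\Lambda,\log(1/\beta)\big)$$
*convex programs.*

*Proof.* We maintain three invariants, all of which hold initially:

- some $c\in\mathcal C$ has $|c-x^*|\le r$;
- every point of $\mathcal C$ has $\Delta\le2\Lambda r^2$;
- $|\mathcal C|\le e^{C\Lambda\chi}$.

Consider a descent from the point $c$ in the first invariant. Put $z=4\Lambda(x^*-c)/\theta$, so that $|z|^2\le4096\Lambda\chi$ and
$$\psi(x)-\psi(x^*)=2\Lambda|x-x^*|^2-\theta\langle g-z,x-x^*\rangle.$$
The recorded point satisfies $(\phi+\psi)(x)\le(\phi_x+\psi)(x^*)+\Lambda r^2/64$. Using (2) and $\varepsilon<2\Lambda r^2$, we obtain
$$\tfrac14\Delta(x)+\Lambda|x-x^*|^2\le Y(g-z)+\Lambda r^2/32,$$
where $Y(v)=\max_{\bar x\in X}[\theta\langle v,\bar x-x^*\rangle-\frac14\Delta(\bar x)]\ge0$.

By (1), $\mathbb EY(g)\le4\chi\theta^2=\Lambda r^2/64$. So the set $S=\{Y\le\Lambda r^2/32\}$ has Gaussian measure at least $1/2$. Cauchy–Schwarz, applied to the likelihood ratio of a Gaussian shift, gives
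$$\Pr(g-z\in S)\ge e^{-|z|^2}\Pr(g\in S)^2\ge\tfrac14e^{-4096\Lambda\chi}.$$
Thus, except with probability $\beta/(2L)$, some recorded point has $|x-x^*|\le r/4$ and $\Delta(x)\le\Lambda r^2/4$.

This point passes the loss test, and all points that pass have $\Delta\le\Lambda r^2/2$. By maximality, the new set $\mathcal C$ contains a point within $r/2$ of $x^*$. Sudakov's minoration [21, §7.4] and (3) give
$$r\sqrt{\log|\mathcal C|}\le Cw(\mathcal C)\le Cr\sqrt{\Lambda\chi}.$$
So the invariants hold at radius $r/2$. At termination they give $\Delta\le\varepsilon$. The count of programs follows from Proposition 2 and the Gaussian tail bound for $|g|$. □

### 4.2 Locating the optimum

For the rest of Section 4, the game is Gaussian and we use normalised coordinates. Put
$$D=d+\log m,\qquad R=\frac{C_1}{\mu}\sqrt{\frac Dm},\qquad X=\{|t|\le R\},$$
with $C_1$ fixed in Lemma 5. A large $C_0$ makes $D\log m/m$, and hence $R^2\log m$, smaller than any prescribed constant.

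For complex arguments, $|P(t)|^2=\prod_i(1+|t_i|^2)\le\exp|t|^2$. By Cauchy's estimates, the derivatives $P'$ and $P''$ have operator norm at most $C$ on the unit ball.

We use the matrix deviation inequality [21, §11.1, with the tail bounds of §8.5–8.6]. For a fixed bounded set $S$ of tensors, with probability at least $1-2e^{-u^2}$,
$$\sup_{T,T'\in S}\big|\Phi(T)-\Phi(T')-m\mu(|T|-|T'|)\big|\le C\sqrt m\,\big(w(S)+u\operatorname{diam}S\big).\tag{4}$$
It applies because $h$ is sublinear and $h(Z)\le\sqrt m|Z|$.

Let $\mathcal G$ be the event that $0.9m\mu\le\Phi(T)\le1.1m\mu$ for every product tensor $T$ of norm one. On $\mathcal G$ we have $\phi(t)\ge0.9m\mu\sqrt{1+|t|^2}$ and $\phi(0)\le1.1m\mu$. Hence $\phi$ attains its minimum $\phi^*$ over $\mathbb R^d$, and every minimiser $t^*$ has $|t^*|<1$.

**Lemma 5.** *With probability at least $1-C/m$, the event $\mathcal G$ holds and:*

1. *$|t^*|\le R$;*
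2. *$\phi_{t^*}(t^*+\xi)-\phi^*\le Cm\mu R|\xi|$ whenever $|\xi|\le R$;*
3. *Assumption 1 holds with $\Lambda_0=Cnm\mu$.*

*Proof.* Taking a $1/(2n)$-net in each factor shows that the unit product tensors have width at most $C\sqrt{d\log n}$. Apply (4) to these tensors together with $0$, with $u^2=\log m$. This gives $\mathcal G$.

Next, for each integer $j\ge0$, apply (4) with $u^2=2^jD$ to
$$S_j=\{P(t)+P'(t)\xi:\ |t|,|\xi|\le\min(2^jR,1)\}.$$
This is a $C$-Lipschitz image of a product of two balls. Its width is at most $C2^jR\sqrt d$ and its diameter is at most $C2^jR$. The failure probabilities sum to at most $C/m$.

For $j\ge1$ and $2^{j-1}R<|t|\le\min(2^jR,1)$, we get
$$\phi(t)-\phi(0)\ge m\mu4^jR^2/12-C2^{3j/2}R\sqrt{mD}.$$
This is positive when $C_1$ is large, which proves item 1.

Every $T\in S_0$ satisfies $\langle T,P(0)\rangle=1$ and $|T-P(0)|\le CR$, so $1\le|T|\le1+CR^2$. By (4), $\Phi$ varies by at most $Cm\mu R^2$ on $S_0$. This proves item 2 for $|\xi|=R$, and convexity gives it for smaller $\xi$.

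Finally, on the unit ball $P''(t)[\xi,\xi]$ is a sum of product tensors of total norm at most $C(\sum_i|\xi_i|)^2\le Cn|\xi|^2$. Taylor's formula, subadditivity of $\Phi$ and $\mathcal G$ give item 3. □

### 4.3 Bounding the sensitivity

Condition (1) concerns all scales at once. We obtain it from a maximal inequality.

**Lemma 6.** *Let $(\mathsf K_s)$ be a Markov semigroup preserving a probability measure. Let $F$ and $B\ge0$ be integrable, with $\mathsf K_sF\ge F-sB$ for all $s$. Outside a set of measure $\delta$,*
$$\mathsf K_sF-F\le s\,\mathbb EB/\delta\qquad\text{for all dyadic rationals }s>0.$$

*Proof.* Hopf's maximal ergodic theorem [12] states that a measure-preserving Markov operator $\mathsf K$ satisfies
$$\Pr\Big(\sup_N\frac1N\sum_{i<N}\mathsf K^if>\lambda\Big)\le\frac{\mathbb Ef_+}{\lambda}.$$
Take $\mathsf K=\mathsf K_\eta$ and $f=(\mathsf K_\eta F-F)/\eta$. Since $\mathbb Ef=0$, we have $\mathbb Ef_+=\mathbb Ef_-\le\mathbb EB$. The averages telescope to $(\mathsf K_{N\eta}F-F)/(N\eta)$. The exceptional sets increase along $\eta=2^{-j}$, so their union obeys the same bound. □

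**Proposition 7.** *For any $\delta\in(0,1)$, on $\mathcal G$ and outside an event of probability $\delta$, the loss has sensitivity $\chi=Cd/(\delta m\mu)$ on the unit ball.*

*Proof.* We tilt the loss by moving the vector $e$ that normalises strategies. Fix a smooth increasing function $f$ on $[-1,1]$ that equals $\log$ on $[1/2,1]$. For a game in $\mathcal G$, define on $\mathbb S=(S^{a-1})^n$
$$F(z)=\max_{u\in\mathbb S}\Big[\sum_if(\langle z_i,u_i\rangle)-\log\Phi(u_1\otimes\dots\otimes u_n)\Big].$$

Let $\mathsf K_s$ be the semigroup of Brownian motion on $\mathbb S$. For fixed $u$, the Laplacian of the bracket is at most $Cd$ in absolute value. Hence $\mathsf K_sF\ge F-Cds$. By Lemma 6,
$$\mathsf K_sF(z)-F(z)\le Cds/\delta\qquad\text{for all dyadic }s,\tag{5}$$
except on a set of $z$ of measure $\delta$. The law of the game and the event $\mathcal G$ are invariant under $O(a)^n$, which acts transitively on $\mathbb S$. So (5) holds at $z^0=(e,\dots,e)$, except for a set of games of probability $\delta$.

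At $z^0$, every maximising $u$ has $\sum_if(\langle e,u_i\rangle)\ge\log(9/11)$, so all the inner products exceed $1/2$. Any $u$ with the latter property has the form $u_i=(e+t_i)/|e+t_i|$, and its bracket equals $-\log\phi(t)$. These $u$ include all those with $|t|\le1$. Thus $F(z^0)=-\log\phi^*$. Taylor expansion, with $\langle z_i-e,e\rangle=-|z_i-e|^2/2$, gives
$$F(z)\ge\max_{|t|\le1}\big[\langle z-z^0,t\rangle-\log\phi(t)\big]-C|z-z^0|^2.$$

Brownian motion from $z^0$ solves $dz_i=(I-z_iz_i^\top)\,dB_i-\frac{a-1}2z_i\,ds$, which gives $\mathbb E|z(s)-z^0|^2\le ds$. Freezing the projections at time zero yields
$$z(s)-z^0=\sqrt s\,g+\mathrm{err},$$
with $g$ standard in $(e^\perp)^n$. The martingale part of the error has second moment at most $ds^2$, by Itô's isometry. Its drift has norm at most $ds$. So $\mathbb E|\mathrm{err}|\le2ds$, and (5) gives
$$\mathbb E\max_{|t|\le1}\big[\sqrt s\langle g,t\rangle-\log(\phi(t)/\phi^*)\big]\le Cds/\delta.$$

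Now use $\log(\phi/\phi^*)\le\Delta/\phi^*$, multiply by $\phi^*\ge0.9m\mu$, and put $\theta=\phi^*\sqrt s$. This proves (1) for a dense set of $\theta$, and continuity gives the rest. □

Since $\delta$ is arbitrary, (3) shows that $t^*$ is almost surely unique on $\mathcal G$.

### 4.4 Decoupling the optimum from higher-order terms

Let $\mathbb T_t$ be the span of $P(t)$ and the range of $P'(t)$. We call the restriction of $\mathbf U$ to $\mathbb T_t$ the *first-order data* at $t$. For deterministic $t$, the restriction to $\mathbb T_t^\perp$ is independent of these data. The next lemma transfers estimates based on this independence to the random point $t^*$.

Put $Z^*=\mathbf UP(t^*)/|P(t^*)|$ and $\lambda_0=4D/(m\mu)$.

**Lemma 8.** *Let $(\mathcal B_t)$ be a jointly measurable family of events such that $\mathcal B_t$ has conditional probability at most $p$, given any first-order data at $t$. Let $\mathcal Z\subset\mathbb R^{mk}$ be Borel. For standard Gaussian $\gamma$, let $p'$ be the probability that $\gamma-\lambda y\in\mathcal Z$ for some $y\in\mathcal Y$ and $\lambda\in[0,\lambda_0]$. Then*
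$$\Pr\big(\mathcal G,\ \mathcal B_{t^*},\ Z^*\in\mathcal Z\big)\le CD\,e^{Cd^2/m}\sqrt p\;p'.$$

*Proof.* At $t^*$, first-order optimality and the minimax theorem give a best response $y$ with $\nabla_t\langle y,\mathbf UP(t^*)\rangle=0$. Let $\mathcal F$ be the relatively open face of $\mathcal Y$ containing $y$, and let $q=\dim\mathcal F$. Then $(t^*,y)$ is a critical point of $\langle y,\mathbf UP(t)\rangle$ on $\mathbb R^d\times\mathcal F$. We bound the expected number of such critical points that have the stated properties.

*Local coordinates.* Put $u_i=(e+t_i)/|e+t_i|$, and let $O_i$ be the plane rotation taking $e$ to $u_i$. Parametrise nearby profiles by rescaling $u_i+O_i\xi_i$, with $\xi_i\perp e$. Up to the factor $|P(t)|$, the function becomes
$$\frac{\langle y,\mathbf U\bigotimes_i(u_i+O_i\xi_i)\rangle}{\prod_i(1-\langle t_i,\xi_i\rangle)}.$$
Expand the numerator as $\langle y,Z+\mathbf G\xi\rangle+\frac12\xi^\top H\xi+\cdots$. The first-order data $(Z,\mathbf G)$ are standard Gaussian. The symmetric matrix $H$ is independent of them. It has zero diagonal blocks and independent $N(0,|y|^2)$ entries above those blocks.

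Let the columns of $E$ be an orthonormal basis of the directions of $\mathcal F$. Put $V=\langle y,Z\rangle$ and $G=E^\top\mathbf G$. The gradient is $(\mathbf G^\top y+Vt,\ E^\top Z)$. Where it vanishes, the Hessian is
$$J=\begin{pmatrix}H-V(tt^\top)^\circ&G^\top\\G&0\end{pmatrix},$$
where $^\circ$ sets the diagonal blocks to zero.

*Counting.* The gradient is a smooth Gaussian field with nondegenerate law at each point. Its zeros are therefore almost surely nondegenerate, which forces $\ell:=d-q\ge0$. By the Kac–Rice formula [3, §2 and §7], the expected weighted number of zeros is the integral of the density at zero times the conditional mean of $|\det J|$ times the weight. Since $\mathbf U$ is finite-dimensional, this is the coarea formula, and it holds for all nonnegative measurable weights.

The spherical volume element is at most $dt$. For fixed $(Z,y)$, the substitution $t=-\mathbf G^\top y/V$ removes the conditioning on $\mathbf G$ and contributes $V^{-d}$. The probability in the lemma is thus at most
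$$\sum_{q\le d}\int V^{-d}\;\mathbb E\big[|\det J|\,\mathbf 1_{\mathcal B_t}\mid Z\big]\,d\nu_q .\tag{6}$$
Here $d\nu_q=\varphi(Z)\,dZ\,dy$, summed over the $q$-dimensional faces, and $\varphi$ is the standard Gaussian density on $\mathbb R^{mk}$. The vector $Z$ ranges over the normal cone of the face, subject to $Z\in\mathcal Z$ and $0.9m\mu\le V\le1.1m\mu$.

*The determinant.* We have $|\det J|=\det(GG^\top)\,|\det A|$, where $A$ is the compression of the upper left block to the $\ell$-dimensional space $\ker G$. For $\ell\ge1$, $|\det A|\le(\|A\|_F/\sqrt\ell)^\ell$. By Gaussian concentration, the Frobenius norm of the compression of $H$ has $L^{2\ell}$ norm at most $C\ell\sqrt m$. Given the first-order data, Cauchy–Schwarz yields
$$\mathbb E\big[|\det A|\,\mathbf 1_{\mathcal B_t}\mid Z,\mathbf G\big]\le\sqrt p\,\big(C\sqrt{m\ell}+V|t|^2\big)^\ell .$$

Next, $\mathbb E\det GG^\top=d!/\ell!$. Weight the law of $\mathbf G$ by this determinant. After rotating $E$, the vector $\mathbf G^\top y/|y|$ is a unit linear combination of the first row of $G$ and an independent standard Gaussian vector. Under the weighted law, the squared length of that row is chi-squared with $d+2$ degrees of freedom. Hence $V|t|^2=|\mathbf G^\top y|^2/V$ has $L^\ell$ norm at most $Cd$.

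Put $\tau=d/\sqrt m$ and use $d!\le q!\,d^\ell$. Then (6) is at most
$$\sqrt p\,\sum_{\ell\ge0}\frac{(C\tau\sqrt\ell+C\tau^2)^\ell}{\ell!}\cdot\max_{q\le d}\,q!\int V^{-q}d\nu_q .$$
The series is at most $Ce^{C\tau^2}$, because $\ell^\ell\le e^\ell\ell!$ and $\sum_\ell s^\ell/\sqrt{\ell!}\le\sqrt2e^{s^2}$.

*The normalisation.* For $\lambda>0$, the map $(Z,y)\mapsto\gamma=Z+\lambda y$ is injective across all faces, since $y$ is the projection of $\gamma/\lambda$ onto $\mathcal Y$. Its Jacobian is $\lambda^q$, and $\varphi(\gamma)=\varphi(Z)e^{-\lambda V-\lambda^2|y|^2/2}$. Therefore
$$\int\lambda^qe^{-\lambda V}d\nu_q\le e^{\lambda_0^2m/2}p'\qquad(0<\lambda\le\lambda_0).$$
Since $\lambda_0V\ge2(q+1)$, Markov's inequality for the Gamma distribution gives
$$q!\,V^{-q}\le2V\int_0^{\lambda_0}\lambda^qe^{-\lambda V}d\lambda.$$
Together these give $q!\int V^{-q}d\nu_q\le CDe^{CD^2/m}p'$. Finally, $D^2/m\le2d^2/m+C$. □

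A first consequence is that few adversaries are nearly indifferent at the optimum. We measure this by $\Psi_s(Z)=\mathbb Eh(Z+sg)-h(Z)$.

**Corollary 9.** *For each constant $K\ge1$ there is $C_K$ such that, on $\mathcal G$ and outside an event of probability $1/m$,*
$$\Psi_s(\mathbf UP(t^*))\le C_K\,\mu Ds\qquad\text{for }0\le s\le KR^2.$$

*Proof.* Constants in this proof may depend on $K$. Put $s_0=KR^2$, so that $\mu s_0=\Theta(\lambda_0)$.

Let $\omega_j$ be the gap between the two largest coordinates of $\gamma_j\in\mathbb R^k$. Shifting the largest coordinate gives
$$\Pr(\omega_j>v)=\mathbb E\exp\big(-v\max_b\gamma_{jb}-v^2/2\big)\ge1-\mu v-v^2/2.$$
Hence $\Pr(\omega_j\le v)\le2\mu v$ for all $v\ge0$.

For $\lambda\le\lambda_0$, subtracting $\lambda y_j$ reduces the gap by at most $\lambda_0$. Adversary $j$ therefore contributes at most
$$Y_j=\mathbb E_\Xi\,(s_0\Xi+\lambda_0-\omega_j)_+$$
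to $\Psi_{s_0}(\gamma-\lambda y)$. Here $\Xi=\max_bg_b-g_1$ has mean $\mu$ and second moment at most $C\mu^2$.

The $Y_j$ are independent and lie in $[0,C\lambda_0]$. Their means sum to at most $Cm\mu\lambda_0^2\le CD\lambda_0$. By Chernoff's bound, for any constant $K'$, their sum exceeds a suitable constant times $D\lambda_0$ with probability at most $e^{-K'D}$.

The prefactor in Lemma 8 is at most $e^{CD}$. That lemma, with $p=1$ and $K'$ large, gives $\Psi_{s_0}(Z^*)\le C\mu Ds_0$ outside an event of probability $1/m$. Convexity in $s$ extends the bound to $s\le s_0$. Homogeneity and $|P(t^*)|\ge1$ transfer it to $\mathbf UP(t^*)$. □

### 4.5 Bounding the curvature

**Proposition 10.** *Let $\chi$ be as in Proposition 7, let $N\ge1$ be an integer, and put*
$$Q^2=C\big(d^2/m+\log(mN)\big),\qquad\Lambda=C\big(m\chi+\mu D+Q\sqrt m\big).$$
*With probability at least $1-\delta-C/m$, the conclusions of Lemma 5 and Proposition 7 hold, and every $t\in X$ with $|t-t^*|\ge2^{-N}R$ satisfies*
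$$\phi_t(t^*)-\phi^*\le\tfrac12\Delta(t)+\Lambda|t-t^*|^2.$$

*Proof.* Write $P_*=P(t^*)$ and $P'_*=P'(t^*)$. Define the convex functions
$$\Phi_*(T)=\Phi(P_*+T)-\phi(t^*),\qquad\kappa(\xi)=\Phi_*(P'_*\xi),$$
and three Taylor remainders
$$\begin{aligned}\rho_1(\xi)&=2P(t^*+\xi/2)-2P_*-P'_*\xi,\\ \rho_2(\xi)&=P_*+2P'_*\xi-P(t^*+2\xi),\\ \rho_3(\xi)&=2\big[P(t^*+2\xi)-2P'(t^*+2\xi)\xi-P_*\big].\end{aligned}$$

Fix $r=2^{-j}R$ with $0\le j\le N$, and let $\rho$ be one of these maps. It vanishes at $0$ and is $Cr$-Lipschitz on $\{|\xi|\le r\}$. Split it as $\rho=\rho_\parallel+\rho_\perp$, along $\mathbb T_{t^*}$ and its orthogonal complement. By convexity,
$$\Phi_*(\rho)\le\tfrac12\Phi_*(2\rho_\parallel)+\tfrac12\Phi_*(2\rho_\perp).$$

*The parallel part.* The tensor $\rho(\xi)$ is an integral of tensors $P''(z)[\xi,\xi]$, with $|z|\le3R$, against a measure of total variation at most $C$. We have
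$$\langle P''(z)[\xi,\xi],P(t)\rangle=\sum_{i\ne i'}\langle\xi_i,t_i\rangle\langle\xi_{i'},t_{i'}\rangle\prod_{l\ne i,i'}(1+\langle z_l,t_l\rangle).$$
For $|t|\le R$, this is $O(R^2r^2)$ and its gradient in $t$ is $O(Rr^2)$. The Gram matrix of $(P_*,P'_*)$ is $I+O(R)$ in operator norm. Solving the normal equations gives
$$2\rho_\parallel=\alpha P_*+P'_*\eta,\qquad|\alpha|\le CR^2r^2,\quad|\eta|\le CRr^2.$$
By homogeneity and item 2 of Lemma 5,
$$\Phi_*(2\rho_\parallel)=\alpha\phi^*+(1+\alpha)\,\kappa\Big(\frac{\eta}{1+\alpha}\Big)\le Cm\mu R^2r^2\le CDr^2.$$

*The perpendicular part.* For the moment, replace $t^*$ in all these definitions by a deterministic point of $X$, and condition on its first-order data. Then $\kappa$ is fixed. The quantity $\max_{|\xi|\le r}[\frac12\Phi_*(2\rho_\perp(\xi))-\kappa(\xi)]$ is the maximum over $\xi$ and $y\in\mathcal Y$ of the Gaussian process
$$\langle y,\mathbf U\rho_\perp(\xi)\rangle+\tfrac12\big(\langle y,\mathbf UP_*\rangle-h(\mathbf UP_*)\big)-\kappa(\xi).$$
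Its increments have variance at most $Cr^4|y-y'|^2+Cmr^2|\xi-\xi'|^2$.

The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, for Gaussian processes with equal means, larger increment variances give a larger expected maximum. We may thus replace the first term by $Cr^2\langle g',y\rangle+\theta_r\langle g,\xi\rangle$, where $\theta_r=Cr\sqrt m$ and $g,g'$ are independent. The expected maximum is therefore at most
$$\tfrac12\Psi_{Cr^2}(\mathbf UP_*)+W_r,\qquad W_r:=\mathbb E_g\max_{|\xi|\le r}\big[\theta_r\langle g,\xi\rangle-\kappa(\xi)\big].$$
By Gaussian concentration, the maximum exceeds this bound by more than $CQ\sqrt m\,r^2$ with probability at most $e^{-Q^2}$.

Take the union over the three maps and the $N+1$ radii, and apply Lemma 8 with $p=3(N+1)e^{-Q^2}$ and $p'=1$. By the choice of $Q$, all these bounds hold at the true $t^*$, outside a further event of probability $1/m$. Adding the parallel part and using Corollary 9, we obtain
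$$\Phi_*(\rho_i(\xi))\le\kappa(\xi)+W_r+\Lambda_1r^2\qquad(|\xi|\le r,\ i=1,2,3),\tag{7}$$
where $\Lambda_1=C(\mu D+Q\sqrt m)$.

*Bounding $W_r$.* Convexity and (7) give
$$\Delta(t^*+\xi/2)\le\tfrac12\kappa(\xi)+\tfrac12\Phi_*(\rho_1(\xi))\le\kappa(\xi)+\tfrac12(W_r+\Lambda_1r^2).$$
Insert this lower bound on $\kappa$ into the definition of $W_r$, and apply (1) with $\theta=2\theta_r$. This yields
$$W_r\le4\chi\theta_r^2+\tfrac12(W_r+\Lambda_1r^2).$$
As $W_r$ is finite, it follows that $W_r\le(Cm\chi+\Lambda_1)r^2$. So (7) becomes
$$\Phi_*(\rho_i(\xi))\le\kappa(\xi)+\Lambda r^2.\tag{8}$$

*Conclusion.* Write $t=t^*+2\xi$, and choose one of the radii with $|\xi|\le r\le|t-t^*|$. The tensor $P_*+P'_*\xi$ is the midpoint of $P(t)$ and $P_*+\rho_2(\xi)$. Hence $2\kappa(\xi)\le\Delta(t)+\Phi_*(\rho_2(\xi))$, and (8) gives $\kappa(\xi)\le\Delta(t)+\Lambda r^2$. Using (8) once more,
$$\phi_t(t^*)-\phi^*=\Phi_*\big(\tfrac12\rho_3(\xi)\big)\le\tfrac12\kappa(\xi)+\tfrac12\Lambda r^2\le\tfrac12\Delta(t)+\Lambda r^2.\qquad\square$$

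We now assemble the pieces.

*Proof (**Theorem 3**).* We first show that $t^*$ is a strategy profile. On $\mathcal G$, its law is invariant under independent rotations of the blocks $e^\perp$. By concentration on the sphere, outside an event of probability $C/m$, each coordinate of each $t_i^*$ has absolute value at most
$$CR\sqrt{(\log m)/a}\le1/(2\sqrt a).$$
The corresponding profile $x^*$ gives every action probability at least $1/(2a)$. It is the unique minimiser over the affine hull of $\mathcal X$, so it is the unique TME strategy.

Take $\chi$ from Proposition 7 with $\delta/2$ in place of $\delta$, and put $\varepsilon'=\varepsilon^2/(1+32\pi a\chi)$. With $\Lambda_0$ as in Lemma 5, choose $N=O(\log(mk/\varepsilon))$ such that $\Lambda_04^{-N}\le\varepsilon'/128$. Then (2) holds at precision $\varepsilon'$. Indeed, Proposition 10 covers $|t-t^*|\ge2^{-N}R$, and Assumption 1 covers the remaining points. Moreover,
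$$\Lambda\chi\le C\Big(\frac{d^2}{\delta^2m}+\frac{dD}{\delta m}+\frac{Qd}{\delta\sqrt m}\Big)\le C\Big(\frac{d^2}{\delta^2m}+\log(mN)\Big).$$

Run Algorithm 1 on $X$ at precision $\varepsilon'$, with $r_0=C\sqrt m$ and parameters $\Lambda$, $\max(\Lambda_0,\Lambda)$ and $\max(\chi,1/\Lambda)$. The radius is admissible because $\Delta\le Cm\mu$ on $X$ and $\Lambda\ge\mu$. Proposition 4 with $\beta=1/m$ gives the stated running time.

The output has $\Delta\le\varepsilon'$. By (3), it is within $\varepsilon/(2\sqrt a)$ of $t^*$. The corresponding profile is within $\varepsilon/(2a)$ of $x^*$, and so belongs to $\mathcal X$. The total failure probability is at most $\delta/2+O(1/m)\le\delta$. □

## 5 IMPLICATION FOR PERTURBED WORST-CASE GAMES

Proposition 4 also applies when the adversaries are arbitrary and only the teammates' action costs are random. We return to the original coordinates. Say that a MATG has *interaction strength* at most $\Lambda$ if, for every $\mathbf b$, the Hessian of $\sum_jU_j(\cdot,b_j)$ on $\mathcal X$ has operator norm at most $2\Lambda$.

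**Proposition 11.** *Let $\Gamma$ be any MATG of interaction strength at most $\Lambda$. Charge the team an independent $N(0,\sigma^2)$ cost for each action of each teammate. With probability at least $1-2\delta$, Algorithm 1 computes the TME strategy of the perturbed game to precision $\varepsilon$ in time*
$$\exp\!\Big(\frac{C\Lambda n\sqrt{\log a}}{\sigma\delta}\Big)$$
*times a polynomial in the input length and $\log(1/(\varepsilon\delta))$.*

*Proof.* Taylor's formula gives Assumption 1 with $\Lambda_0=\Lambda$, and hence (2).

Centre $\mathcal X$ at the uniform profile. Up to a constant, the loss is $\phi^0(x)-\sigma\langle\gamma,x\rangle$, with $\gamma$ standard Gaussian. Put
$$F(\gamma)=\max_x\big[\sigma\langle\gamma,x\rangle-\phi^0(x)\big],\qquad B(\gamma)=\sigma\max_x\langle\gamma,x\rangle\ge0.$$
Then $\mathbb EB\le\sigma n\sqrt{2\log a}$.

Let $\mathsf K_s$ be the Ornstein–Uhlenbeck semigroup, and let $I(\theta)\ge0$ denote the left side of (1). Mehler's formula gives
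$$\mathsf K_sF-F\ge I\big(\sigma\sqrt{1-e^{-2s}}\big)-sB.$$
Apply Lemma 6 to $F$ and Markov's inequality to $B$, each with failure probability $\delta/2$. We get $I(\sigma\sqrt{1-e^{-2s}})\le4s\,\mathbb EB/\delta$ for all $s$.

For $\theta=\sigma\sqrt{1-e^{-2s}}\le\sigma/2$, we have $s\le\theta^2/\sigma^2$. For $\theta>\sigma/2$, we have directly $I(\theta)\le\theta\,\mathbb EB/\sigma\le2\theta^2\mathbb EB/\sigma^2$. So (1) holds with $\chi=4n\sqrt{2\log a}/(\sigma\delta)$, and Proposition 4 and (3) complete the proof. □

Fix $n$, $\Lambda$ and any noise level $\sigma>0$. Taking $\delta=1/\sqrt{\log a}$ gives polynomial time with probability tending to one as $a\to\infty$, for any number of adversaries. This covers perturbations of the NP-hard games of Section 2, which have $\Lambda\le2$.

## 6 CONCLUSIONS AND FUTURE WORK

Against $m$ independent Gaussian adversaries, the team's optimal equilibrium can be computed to high precision at a cost that is exponential only in $d^2/m$. The bound decreases from subexponential in $d$, just above $d\log d$ adversaries, to polynomial, just above $d^2/\log d$.

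The result is theoretical. The constants in the exponent are large, we have not evaluated the algorithm experimentally, and it does not certify its output. The proof uses rotation invariance, so it does not cover the uniformly distributed payoffs in the experiments of [13]. We also prove no average-case lower bound, and it remains open whether polynomial time is possible with $d^{2-\Omega(1)}$ adversaries.

## REFERENCES

[1] R. J. Adler and J. E. Taylor. 2007. *Random Fields and Geometry*. Springer.

[2] I. Anagnostides, F. Kalogiannis, I. Panageas, E.-V. Vlatakis-Gkaragkounis, and S. McAleer. 2023. Algorithms and complexity for computing Nash equilibria in adversarial team games. In *EC*.

[3] D. Armentano, J.-M. Azaïs, and J. R. León. 2023. On a general Kac-Rice formula for the measure of a level set. arXiv:2304.07424.

[4] I. Bárány, S. Vempala, and A. Vetta. 2007. Nash equilibria in random games. *Random Structures & Algorithms* 31.

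[5] N. Basilico, A. Celli, G. De Nittis, and N. Gatti. 2017. Team-maxmin equilibrium: efficiency bounds and algorithms. In *AAAI*.

[6] S. Basu, R. Pollack, and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*. Springer.

[7] R. Beier and B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35.

[8] C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, and C. Papadimitriou. 2008. The myth of the folk theorem. In *STOC*.

[9] A. Collevecchio, G. Lugosi, A. Vetta, and R.-R. Zhang. 2025. Finding a Nash equilibrium of a random win-lose game in expected polynomial time. arXiv:2510.12846.

[10] D. Drusvyatskiy and C. Paquette. 2019. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming* 178.

[11] K. A. Hansen, T. D. Hansen, P. B. Miltersen, and T. B. Sørensen. 2008. Approximability and parameterized complexity of minmax values. In *WINE*.

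[12] U. Krengel. 1985. *Ergodic Theorems*. De Gruyter.

[13] P. Maddila, R. Sabbadin, and M. Vinyals. 2026. Efficiently computing approximate Nash equilibria in multi-adversarial team games. In *AAMAS*.

[14] A. McLennan. 2005. The expected number of Nash equilibria of a normal form game. *Econometrica* 73.

[15] A. Montanari and B. Saeed. 2026. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[16] T. S. Motzkin and E. G. Straus. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.

[17] R. Munos. 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *NIPS*.

[18] U. Schulz, J. Villain, E. Brézin, and H. Orland. 1988. Thermal fluctuations in some random field models. *Journal of Statistical Physics* 51.

[19] E. M. Stein and J.-O. Strömberg. 1983. Behavior of maximal functions in $\mathbb R^n$ for large $n$. *Arkiv för Matematik* 21.

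[20] E. Subag. 2017. The geometry of the Gibbs measure of pure spherical spin glasses. *Inventiones Mathematicae* 210.

[21] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[22] R. A. Vitale. 1996. The Wills functional and Gaussian processes. *Annals of Probability* 24.

[23] B. von Stengel and D. Koller. 1997. Team-maxmin equilibria. *Games and Economic Behavior* 21.

[24] P. Wang, M. Díaz, and L. Jiang. 2026. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

[25] Y. Zhang and B. An. 2020. Converging to team-maxmin equilibria in zero-sum multiplayer games. In *ICML*.
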